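\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Mergeable Sets of Integers: Sublogarithmic Amortized Time and Cell-Probe Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mergeable Sets of Integers}
\institute{}
\maketitle

\begin{abstract}
A set data type often has to unite whole sets, besides inserting and looking up single keys. When \texttt{Union} consumes its operands, the classical solutions spend $O(\log n)$ amortized time per key. Interpolation and hashing make single-key operations much faster, and we ask how much of this gain survives \texttt{Union}. For $O(\log n)$-bit keys, we obtain expected amortized time $O(\sqrt{\log n})$ per operation on the word RAM, and $O(\sqrt{\log n}\log\log n)$ with predecessor search. We then prove that, in the cell-probe model with $\Theta(\log n)$-bit cells, the amortized update and query times satisfy $t_ut_q^2=\Omega(\log n/\log\log n)$, even on uniformly random keys. Thus, doubly-logarithmic time per operation is impossible. With constant-time lookups our bounds meet, and the optimal update time is $\Theta(\log n/\log\log n)$. For implementations that keep different sets in separate memory, we prove the stronger bound $t_ut_q=\Omega(\log n/\log\log n)$ and show that their cell-probe complexity is $\Theta(\sqrt{\log n/\log\log n})$ per operation.

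\keywords{Data Structures \and Set-Set Operations \and Cell-Probe Model.}
\end{abstract}

\section{Introduction}

A \emph{mergeable set} is a data type that offers \texttt{Union} next to \texttt{Insert}, \texttt{Remove}, and \texttt{Contains}. The operands of \texttt{Union} may overlap and interleave arbitrarily, and the result replaces them. Implementations can be based on AVL trees~\cite{BT}, biased skip lists~\cite{IO}, join-based trees~\cite{BFS}, or hash tables that move the smaller set into the larger one. Over $n$ updates, they spend $O(\log n)$ amortized time per key.

Single-key operations can be much faster. Interpolation search trees~\cite{MT} serve smoothly distributed keys in $O(\log\log n)$ expected time. Aksenov, Kokorin, and Martsenyuk~\cite{AKM} carried this over to set-set operations, processing a batch of $m$ keys with $O(m\log\log n)$ expected work. However, a key can be on the smaller side of $\log n$ unions, so a whole sequence can still cost $\Omega(\log n)$ per key. Can \emph{all} operations run in doubly-logarithmic amortized time, at least on random keys? For integer priority queues, the answer is yes~\cite{MTTZ}.

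For sets, we know of no earlier upper bound of the form $O(\log^{1-\varepsilon}n)$, and of no lower bound above the inverse-Ackermann one inherited from union-find~\cite{FS,KST}. The logarithmic lower bound for mergeable dictionaries (see~\cite{IO}) relies on a \texttt{Split} operation.

We answer the question negatively, and we also show that the logarithmic bound is far from optimal. Let $t_u$ and $t_q$ be the expected amortized times of updates and queries. For $O(\log n)$-bit keys and $\Theta(\log n)$-bit words, we prove the following.

\begin{itemize}
\item Every implementation has $t_ut_q^2=\Omega(\log n/\log\log n)$, even on uniformly random keys and with error probability $1/3$. The bound counts memory accesses, so it also applies to the work of parallel implementations.
\item Every \emph{separated} implementation, in which an operation touches only the memory of its operands, has $t_ut_q=\Omega(\log n/\log\log n)$.
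\item A sequential separated structure attains $t_ut_q=O(\log n/\log\log n)$. It does so for $t_q$ up to $\sqrt{\log n}/\log\log n$ on the word RAM, and up to $\sqrt{\log n/\log\log n}$ in the cell-probe model. In particular, $O(\sqrt{\log n})$ time per operation suffices on the word RAM.
\item Sorted sets with predecessor search can be maintained on the word RAM in $O(\sqrt{\log n}\log\log n)$ time per operation.
\end{itemize}

So the cell-probe bounds are tight for constant-time lookups in general, and for separated implementations in the whole range above. Without separation, a gap between the exponents $1/3$ and $1/2$ remains for the time per operation.

Our upper bounds combine known tools: buffering~\cite{Arge}, short hashed keys with back references~\cite{IP,CFS}, packed processing of $\sqrt{\log n}$-bit records~\cite{CP}, the logarithmic method~\cite{BS}, and offset-value coding~\cite{Conner}. Packed hash values were used for static set-set operations in~\cite{BPP}.

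The closest lower bounds are those for membership in external memory~\cite{YZ,VZ,IP}, where fast queries force about one probe per inserted key. They rely on the inserted keys being new to the data structure. We need such a cost many times per key, long after the key has been read and encoded together with others. The waiting pools of Section~\ref{sec:hard} and Lemmas~\ref{lem:piece} and~\ref{lem:pack} deal with this. We also use geometric time scales as in~\cite{FS} and reveal frequently probed cells as in~\cite{PT}.

The paper proceeds as follows. Section~\ref{sec:pre} gives the preliminaries. Section~\ref{sec:tiers} describes a common scheme for \texttt{Union}, and Sections~\ref{sec:hash} and~\ref{sec:sorted} build the two data structures on it. Section~\ref{sec:hard} constructs the hard sequence. Section~\ref{sec:theory} contains the theorems and their proofs, and Section~\ref{sec:concl} concludes.

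\section{Preliminaries}
\label{sec:pre}

\subsection{Mergeable set}

We maintain a collection of named sets of integers, all initially empty, under the following operations:
\begin{itemize}
\item \texttt{S.Insert(x)} adds \texttt{x} to \texttt{S}.
\item \texttt{S.Union(T)} replaces \texttt{S} by $\texttt{S}\cup\texttt{T}$ and destroys \texttt{T}.
\item \texttt{S.Contains(x)} tells whether \texttt{x} is in \texttt{S}.
\item \texttt{S.Remove(x)} deletes \texttt{x} from \texttt{S} if it is there.
\item \texttt{S.Predecessor(x)}, for sorted sets only, returns the largest key of \texttt{S} that is at most \texttt{x}.
\end{itemize}
The first two are \emph{updates} and return nothing. We count the other three as \emph{queries}, since each must search for its key. The lower bounds use only the first three operations. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

\subsection{Time complexity model}

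An upper bound $n$ on the number of updates is known in advance.

\begin{definition}
\normalfont An implementation has \emph{costs} $t_u,t_q\ge1$ if every fixed sequence of at most $n$ updates and any number $Q$ of queries takes expected total time at most $nt_u+Qt_q$.
\end{definition}

Our word RAM has $\Theta(\log n)$-bit words. In the \emph{cell-probe model}, cells and addresses have $w\ge\log n$ bits, and time is the number of cells read or written. An operation knows its arguments, its position in the sequence, and a random string shared by all operations. Everything else must pass through the memory, which is initially blank. Queries may write to the memory.

\begin{definition}
\normalfont An implementation is \emph{separated} if the memory is divided in advance into regions, one per set name, and every operation probes only the regions owned by its operands. A set initially owns its own region, and \texttt{S.Union(T)} passes the regions of \texttt{T} to \texttt{S}.
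\end{definition}

This is a cell-probe analogue of Tarjan's separation condition~\cite{Tarjan}. It does not restrict how a set is encoded.

\subsection{Standard primitives}

\textbf{Hash table.} It inserts, removes, and finds a key in $O(1)$ expected amortized time.

\textbf{Y-fast trie}~\cite{Willard}\textbf{.} It supports insertion, removal, and predecessor search on $O(\log n)$-bit keys in $O(\log\log n)$ expected amortized time. It lists its keys in order in linear time.

\textbf{Packed array.} It stores records of $b=o(\log n)$ bits contiguously. We process $\frac12\log n$ bits at a time with lookup tables built in $o(n)$ time. Thus, we can copy $r$ records, apply a function to each, or split them by one bit in time $O(1+rb/\log n)$.

\section{Union by tiers}
\label{sec:tiers}

Both data structures use an integer parameter $K\le\log n$ and a threshold $\tau$.

\begin{definition}
\normalfont The \emph{weight} of a set is the number of insertions made into it and into all sets united with it. A set of weight $s<\tau$ is \emph{tiny} and has \emph{tier} $-1$. Otherwise, its tier is $\lfloor(\log s)/K\rfloor$.
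\end{definition}

Removals do not change weights. \texttt{Insert} is a union with a new singleton. For \texttt{S.Union(T)}, we swap the two representations if necessary, so that the tier of \texttt{T} is at most that of \texttt{S}. There are four cases:
\begin{enumerate}
\item \emph{Tiny union:} the result is tiny. We move the keys of the lighter set into the heavier one.
\item \emph{Rebuild:} the result has a higher tier than \texttt{S}. We build it from scratch.
\item \emph{Absorb:} the result has the tier of \texttt{S}, and \texttt{T} has a lower tier. We add the keys of \texttt{T} to \texttt{S} one by one.
\item \emph{Combine:} both operands and the result have the same tier $\rho\ge0$. In this case we must avoid handling all keys individually.
\end{enumerate}
A rebuild into tier $\rho$ involves weight at least $2^{\rho K}$. Hence, a set of tier $\rho$ is combined from fewer than $2^K$ sets rebuilt into this tier.

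\section{Mergeable hash table}
\label{sec:hash}

\subsection{Definition of the structure}

Let $1\le d\le\sqrt{\log n/\log\log n}$ be an integer. Put
\[
\delta=\lceil\tfrac1{10}\log\log n\rceil,\quad K=d\delta,\quad A=2^\delta,\quad B=\lceil\log^{0.7}n\rceil,\quad \tau=\log n .
\]
A tiny set is a hash table. A set of tier $\rho\ge0$ consists of \emph{parts} and a \emph{router}.

The parts are fewer than $2^K$ hash tables whose union is the set. A key may occur in several of them. Each part receives a random $K$-bit \emph{label} when it is created. A further hash table maps each label to the list of parts that carry it.

The router tells which parts may contain a key. Fix one pairwise independent hash function on the keys. The first $\max(0,\rho K-10\delta)$ bits of the hash value are the \emph{bucket} of the key. The next $K+10\delta$ bits are its \emph{signature}, read as $d+10$ digits of $\delta$ bits. A set of weight $s$ has at most $s/\log n$ buckets.

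Every bucket has a trie of degree $A$ and depth at most $d+10$. For each part and each key in it, the trie of the key's bucket holds one \emph{item}, consisting of the signature of the key and the label of the part. The item lies in some node on the path spelled by the signature. It has $O(K)$ bits.

A node of depth $d+10$ keeps a linked list of nonempty packed arrays of items. Any other node keeps a \emph{buffer} of fewer than $AB$ items. The buffer is an array of pointers to \emph{pages}, which are packed arrays of $B$ items; only the last page may be incomplete.

To search a buffer, we fix an independent random function from signatures to $10\delta$-bit \emph{fingerprints}. Each buffer stores the fingerprints of its items in order. They take $O(AB\delta)=o(\log n)$ bits, so table lookups list the positions of a given fingerprint in $O(1)$ time each. Appending one item takes $O(1)$ time, and so does deleting one by moving the last item into its place.

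\subsection{\texttt{Contains} and \texttt{Remove}}

To search for $x$, we follow the path of its signature in the trie of its bucket. In each buffer we inspect the items with the right fingerprint, and at depth $d+10$ we scan the list. For each item with the right signature, we look for $x$ in the parts that carry its label.

\texttt{Contains} stops at the first success. \texttt{Remove} continues to the end. At each success, it deletes the item and deletes $x$ from one such part. Equal items in a bucket are interchangeable, so all copies of $x$ disappear and the router stays correct.

\subsection{\texttt{Union}}

A rebuild creates one part and a new router. An absorb adds the keys of \texttt{T} to the first part of \texttt{S}, skipping those already in that part. In both cases, new items enter the root buffers.

Whenever a buffer has at least $AB$ items, we \emph{flush} it. We take out $A$ full pages, distribute their items by the next digit, and append the groups to the children. Missing children are created, and overfull children are flushed in turn.

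A combine moves the parts of the set with fewer parts into the label table of the other set. It then merges the tries bucket by bucket. To merge two nodes, we pool their full pages by copying pointers, join their incomplete pages, and reassemble the fingerprints. This takes time $O(p)$, where
\[
p=A+BK/\log n .
\]
At the last level we just concatenate the lists. If both nodes have children, we merge the children pairwise; otherwise, we keep the children that exist. Finally, we flush if necessary. Items never move towards the root.

\section{Mergeable sorted set}
\label{sec:sorted}

Now let $K=\lceil\sqrt{\log n}\rceil$ and $\tau=2^K$. We append the number of the insertion to each key, so that all stored keys are distinct. A key is read as a string of $O(K)$ digits of $K$ bits. A tiny set is a y-fast trie.

\subsection{Runs}

A \emph{base} is a sorted array of at least $2^K$ keys. A \emph{run} represents the sorted union of fewer than $2^K$ bases without moving their keys. It is a packed array with one $O(K)$-bit record per key, which holds:
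\begin{itemize}
\item the number of the key's base, and its position there modulo $2^{2K}$;
\item a bit that tells whether the key is \emph{live}, i.e., not removed;
\item the \emph{code} of the key relative to the previous key of the run~\cite{Conner}. The code consists of the \emph{offset}, which is the number of leading digits that the two keys share, and the next digit of the key. The first key has offset $0$.
\end{itemize}

A run also has two indexes. The \emph{directory} divides it into segments of $2^{2K}$ records. For every segment and base, it stores how many keys of the base precede the segment. Together with the residue in a record, this gives the full key in $O(1)$ time.

The \emph{search index} divides the run into blocks of $K$ records, so a block fits in $O(1)$ words. It is a y-fast trie on the first keys of those blocks that contain a live key. To find the live predecessor of $x$, we find the last indexed block that starts at or before $x$, and use binary search and the live bits inside it. If this fails, we take the last live key of the previous indexed block. The time is $O(\log\log n)$.

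\subsection{Operations}

A set of tier $\rho\ge1$ consists of runs and a y-fast trie with fewer than $2^{\rho K}$ \emph{loose} keys. The \emph{class} of a run of length $r$ is $\lfloor\log r\rfloor$. The runs have distinct classes, all at least $\rho K$, so there are at most $K$ of them.

A query searches the loose keys and every run. \texttt{Remove} finds all live copies of its key by repeated searches, and deletes or marks them. A block with no live key left is deleted from the search index.

A rebuild makes all live keys loose. An absorb adds the live keys of \texttt{T} to the loose keys of \texttt{S}. A combine pools the runs and moves the loose keys of \texttt{T} to \texttt{S}. If there are now at least $2^{\rho K}$ loose keys, all of them become a new base and a new run. Hence, the set has fewer than $2^K$ bases. Finally, we merge runs of equal class until the classes are distinct~\cite{BS}.

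\subsection{Merging two runs}
\label{sec:merge}

We shift the base numbers of one run and merge from left to right. The two front keys are always coded relative to the last key output.

If their codes differ, the key with the larger offset is smaller; with equal offsets, the key with the smaller digit is smaller. In both cases, the code of the larger key is also its code relative to the smaller key, so no record changes. Equal codes form a \emph{tie}. We then fetch and compare the two keys and recode the larger one in $O(1)$ time. Its offset strictly increases.

A table lookup takes $\Theta(K)$ records from each run and merges them until a tie occurs or one group is used up. Thus, a run of length $r$ is produced in time $O(r/K)$ plus $O(1)$ per tie.

For the new directory, we find the first key of each segment by binary search in the two old runs, and then locate it in each base. There are at most $\min(2^K,r/2^K)$ bases and $r/2^{2K}+1$ segments, so this takes $O(r\log n/2^K)=O(r/K)$ time. Building the search index takes $O((r/K)\log\log n)$ time.

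\section{A hard sequence of operations}
\label{sec:hard}

Fix a cell-probe implementation with costs $t_u,t_q$. On every fixed sequence, each \texttt{Contains} may err with probability at most $1/3$. We assume that $n$ is large and that $t_ut_q\le c_0\log n/\log w$ for a small absolute constant $c_0$. Otherwise, our lower bounds hold trivially.

\subsection{Construction}

The keys will pass through $L$ levels of unions. Between levels, sets wait in $h$ pools of very different sizes. The idea is that a fast query cannot consult the memory written for every pool. The keys of a neglected pool must then be recorded again, one by one, when their set is united with another.

Put
\[
k=\lceil100t_q\rceil,\qquad H=w^{12},\qquad \beta=H^3,\qquad F=\beta^{k+1}.
\]
Let $h=1$ for a separated implementation and $h=k$ otherwise. Let $L$ be the largest integer with $(hF)^L\le n^{1/4}$. By the choice of $c_0$, we have $k\le w$, $t_u\le w$, $L\ge1$, and
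\begin{equation}\label{eq:L}
L=\Omega\left(\frac{\log n}{t_q\log w}\right).
\end{equation}
Finally, let $m=\lfloor n/(3\beta^k(hF)^L)\rfloor\ge\sqrt n/4$ and $\gamma=t_u/(t_qL)$, so that $\gamma m\ge1$.

An \emph{element} is one inserted copy of a key. The procedure $\texttt{Build}(\ell)$ produces $\beta^km$ sets of $(hF)^\ell$ elements each, always using fresh names. $\texttt{Build}(0)$ creates singletons with independent uniform keys from $[m]$.

For $\ell\ge1$, the sets produced by $\texttt{Build}(\ell-1)$ are called \emph{pieces}. Each has $s=(hF)^{\ell-1}$ elements. A call of $\texttt{Build}(\ell)$ has its own pools $1,\dots,h$ and runs $\beta^k$ \emph{phases}:
\begin{enumerate}
\item Before a phase, every empty pool $a$ is \emph{filled} by $\beta^{a+1}$ calls of $\texttt{Build}(\ell-1)$. It then holds $\nu_a=\beta^amFs$ elements, which last for exactly $\beta^a$ phases.
\item The phase takes $m$ new empty sets, its \emph{targets}, and runs $F$ \emph{rounds}.
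\item In a round, every target is united with one piece from every pool, drawn uniformly without replacement. The round ends with $\lceil\gamma mhs\rceil$ \texttt{Contains} queries. Each has an independent uniform target and key from $[m]$.
\end{enumerate}
The targets of all phases are the output.

The hard sequence is $\texttt{Build}(L)$. It has $N=\beta^km(hF)^L\in[n/6,n/3]$ insertions and at most $2N$ unions. Level $\ell$ has $N/(mhs)$ rounds in total, and rounds of different levels do not overlap in time. There are at most $2\gamma NL=2Nt_u/t_q$ queries. Therefore,
\begin{equation}\label{eq:total}
\E[\text{total number of probes}]\le nt_u+2Nt_u\le8Nt_u .
\end{equation}
This is the only consequence of the cost bounds that we use.

\subsection{Tests and windows}

A \emph{test} consists of a query position in the sequence, a scale $j\in[k]$, and a pool $a\in[h]$. In a \emph{random test}, we choose uniformly a level, a round of this level, a query of this round, and $j$ and $a$.

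Let $f=\beta^j$. The \emph{window} consists of the last $f$ rounds, counting the current one, and ends just before the tested query. It draws $\mu=mfs$ elements from pool $a$. Let $\nu$ be the number of elements in pool $a$ when the window starts. The test is \emph{regular} if the window lies within one phase and $\nu\ge\nu_a/w$. Regularity does not depend on the random choices in the sequence, and it implies $\nu\ge\mu\ge m$.

Fix a regular test. We use the following notation:
\begin{itemize}
\item The \emph{history} is everything before the window, including the shared random string. It determines the memory $M$ at the start of the window.
\item $X=(X_1,\dots,X_\nu)$ are the keys of the elements then in pool $a$. Given the rest of the history, they are independent and uniform.
\item $G$ denotes the random choices made in the window. They are independent of $X$. The set of cells written in the window is $U$.
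\item $q=(\sigma,x)$ is the tested query, with target $\sigma$ and key $x$.
\end{itemize}

We also need a memory $M_0$ and a set of cells $D$, neither depending on $X$, such that $M$ and $M_0$ agree outside $D$. In the general case, $M_0$ is the memory just before the latest filling of pool $a$, and $D$ contains all cells. In the separated case, $D$ consists of the regions owned by the pieces in the pool, and $M_0$ is $M$ with these regions blanked. In both cases, $C\subseteq D$ is the set of cells where $M$ and $M_0$ differ.

\subsection{Clean queries}

The \emph{path} of a query is the set of cells in its first $w$ probes. Given the history and $G$, the \emph{load} $\lambda(c)$ of a cell $c$ is the probability over $q$ that $c$ is on the path. The loads sum to at most $w$. A cell is \emph{heavy} if $\lambda(c)\ge H/\mu$, and \emph{light} if $\lambda(c)\le1/(H\mu)$.

Let $\lambda'(c)=\lambda(c)$ for light cells in $D$, and $\lambda'(c)=0$ for all others. The \emph{mean load} $\bar\lambda(c)=\E_G\,\lambda'(c)$ is determined by the history. A cell is \emph{frequent} if $\bar\lambda(c)\ge H/\nu$, and \emph{rare} if $\bar\lambda(c)\le1/(H\nu)$. A cell of $D$ that is both light and rare is \emph{thin}.

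\begin{definition}
\normalfont A query is \emph{clean} if it answers \texttt{false} within $w$ probes, and every cell on its path is of one of three kinds:
\begin{itemize}
\item heavy;
\item light, frequent, and not in $U$;
\item light, rare, and not in $U\cup C$.
\end{itemize}
\end{definition}

\section{Theoretical results}
\label{sec:theory}

\subsection{Upper bounds}

Put $R=n\log n/K$.

\begin{lemma}\label{lem:tiers}
Tiny unions move $O(n\log\tau)$ keys in total. The total weight of rebuilt and absorbed sets is $O(R)$. The sum of $2^{\rho K}$ over all combines, where $\rho$ is the tier of the combine, is also $O(R)$.
\end{lemma}
\begin{proof}
When a tiny union moves a key, the weight of its set at least doubles. An insertion contributes to the weight of a rebuilt or absorbed set only when the tier of its set increases, which happens $O(\log n/K)$ times. Finally, only a rebuild increases the number of sets of tier $\rho$, and a combine decreases it. So each combine can be charged to a distinct rebuild of weight at least $2^{\rho K}$. \qed
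\end{proof}

\begin{theorem}\label{thm:hash}
Let the keys have $O(\log n)$ bits. For every integer $1\le d\le\sqrt{\log n}/\log\log n$, the mergeable hash table has costs
\[
t_u=O\left(\frac{\log n}{d\log\log n}\right),\qquad t_q=O(d)
\]
on the word RAM. In the cell-probe model with $O(\log n)$-bit cells, it has these costs for all $1\le d\le\sqrt{\log n/\log\log n}$. It is separated and never errs.
\end{theorem}
\begin{proof}
We show that the updates take $O(R)$ time. By Lemma~\ref{lem:tiers}, this covers tiny unions, rebuilds, and absorbs apart from flushes, and $O(R)$ items are ever created. A rebuild of weight $s\ge\log n$ creates one part, which moves between label tables at most $K\le s$ times. It also creates at most $s/\log n$ roots, and it prepays $O(p)=O(\log n)$ for each. Likewise, a flush prepays $O(p)$ for each child that it creates. Every merge of two nodes destroys one of them, so all merges are paid for.

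With the prepayment, a flush makes $O(Ap)$ probes. On the word RAM, we distribute its items one bit at a time, which takes $O(A+\delta ABK/\log n)$ additional time. A flush moves $AB$ items down one level, and an item descends $O(d)$ levels. Since $dA/B=O(1)$, the flushes cost each item
\[
O\left(1+\frac{d^2\delta}{\log n}\right)\text{ probes}\qquad\text{and}\qquad O\left(1+\frac{d^2\delta^2}{\log n}\right)\text{ time}.
\]
These are $O(1)$ in the respective ranges of $d$.

A search for $x$ visits $O(d)$ nodes. The items in a buffer do not depend on the fingerprint function. So each buffer yields, in expectation, at most $AB/2^{10\delta}=O(1)$ items with the right fingerprint and a wrong signature.

A bucket and a signature together have at least $(\rho+1)K$ bits, while the weight is below $2^{(\rho+1)K}$. Thus, in expectation, less than one stored copy of another key agrees with $x$ in both. The labels are independent of the hash function, and in expectation at most two parts carry the label of a given part. Hence, the items of other keys cost $O(1)$ expected time. An item of $x$ itself either ends a \texttt{Contains} or is deleted by a \texttt{Remove}, and we charge a deletion to the creation of the item.

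All data of a set can be kept in its own regions. The lookup tables and hash functions need no memory in the cell-probe model. So the structure is separated. \qed
\end{proof}

\begin{theorem}\label{thm:sorted}
For $O(\log n)$-bit keys, the mergeable sorted set has costs $t_u,t_q=O(\sqrt{\log n}\log\log n)$ on the word RAM.
\end{theorem}
\begin{proof}
Here $R=O(nK)$. A query makes $O(K)$ searches of time $O(\log\log n)$. \texttt{Remove} makes one more search per removed copy, which we charge to the insertion of that copy. By Lemma~\ref{lem:tiers}, all work on tiny sets and loose keys, including the creation of bases, takes $O(nK\log\log n)$ time.

A merge raises the class of the run that contains a key. If the key becomes loose again, it does so in a higher tier, where all classes are higher. So a key takes part in at most $\log n$ merges. By Section~\ref{sec:merge}, the merges take $O((n\log n/K)\log\log n)$ time apart from ties.

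To count the ties, call each run, each trie of loose keys, and each tiny set a \emph{group}. The potential is the number of distinct nonempty digit prefixes of the keys in a group, summed over the groups. An insertion adds $O(K)$. Otherwise, groups are only united or lose keys, which cannot increase the potential. A run contributes the sum, over its keys, of the key length minus the offset. Thus, each tie lowers the potential, and there are $O(nK)$ ties. \qed
\end{proof}

The other two set-set operations, in their destructive form, add only $O(n)$ basic operations in total. For \texttt{Difference}, we remove the keys of \texttt{T} from \texttt{S} and discard \texttt{T}. For \texttt{Intersection}, we look up the keys of the lighter set in the heavier one, insert the common keys into a new set, and discard both operands. In each case, the number of operations is at most proportional to the drop in total weight.

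\subsection{Lower bounds}

We return to the setting of Section~\ref{sec:hard}. Let $\xi$ be the average of $\E|U|/\mu$ over a random test. In all such averages, irregular tests contribute zero. The goal is to show that $\xi=\Omega(1)$. We first check that many queries are clean.

\begin{lemma}\label{lem:avg}
For a random test:
\begin{enumerate}
\item $\xi\le8ht_u/L$;
\item the average of $\E|C|/\nu$ is at most $8w^3$;
\item with probability at least $2/3-0.16-\xi/H-o(1)$, the test is regular and $q$ is clean.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $T_\ell$ be the expected number of probes in the rounds of level $\ell$. Fix $\ell$ and $j$. There are $N/(mhs)$ rounds, and each lies in the windows of at most $f$ rounds. So the average of $\E|U|$ is at most $fT_\ell\cdot mhs/N=\mu hT_\ell/N$. Now average over $\ell$ and use~\eqref{eq:total}.

(2) A \emph{cycle} of a pool lasts from the start of a filling to the end of the phase that empties the pool. For fixed $\ell$ and $a$, there are $N/(h\nu_a)$ disjoint cycles, and the tested query lies in a uniformly random one. Every cell of $C$ was written in that cycle. By~\eqref{eq:total}, the average of $\E|C|$ is at most $8t_uh\nu_a\le8w^2\nu_a$. In a regular test, $\nu_a\le w\nu$.

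(3) A test is irregular with probability at most $1/\beta+1/w$. Each query position is chosen with probability at most $1/(\gamma NL)$. So, by~\eqref{eq:total}, the tested query makes at most $8t_q$ probes in expectation. In a regular test, it can fail to be clean in only six ways.
\begin{itemize}
\item It makes more than $w$ probes. This has probability at most $8t_q/w=o(1)$.
\item It answers \texttt{true}. A target has at most $n^{1/4}$ keys, so this has probability at most $1/3+n^{1/4}/m=1/3+o(1)$.
\item A cell on its path is neither heavy nor light. For a fixed position, the loads do not depend on $j$, and the intervals $(1/(H\mu),H/\mu)$ are disjoint for different $j$. So each cell spoils at most one scale, and the probability is at most $8t_q/k\le0.08$.
\item A cell on its path is neither frequent nor rare. In the general case, fix the position and $j$. The mean loads do not depend on $a$. The intervals $(1/(H\nu),H/\nu)$ of regular tests are disjoint for different $a$, since $\beta/w\ge H^2$. The probability is again at most $8t_q/k\le0.08$. In the separated case, a cell of $D$ can be probed only if its piece is drawn, which has probability $\mu/\nu$. Then $\bar\lambda(c)\le(\mu/\nu)/(H\mu)$, so all cells are rare.
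\item Its path has a light cell of $U$. For a fixed test, the probability is at most $\E|U|/(H\mu)$, which averages to $\xi/H$.
\item Its path has a thin cell of $C$. The history determines $C$, so the probability is at most $\E|C|/(H\nu)$. By (2), this averages to $o(1)$. \qed
\end{itemize}
\end{proof}

Next, a thin cell cannot be tied to a single piece, because the target receives too many pieces.

\begin{lemma}\label{lem:piece}
Fix a regular test, the history, and a key $x$. For a piece $i$ of pool $a$, condition $G$ on drawing $i$, and let $\sigma(i)$ be the target that receives it. Let $\varphi(i,c)$ be the probability that $c$ is a thin cell on the path of $(\sigma(i),x)$. Then, for a uniformly random piece $i$,
\[
\E_i\sum_c\varphi(i,c)^2\le\frac{2w}{H}.
\]
\end{lemma}
\begin{proof}
Choose $G$ and a uniform target $\sigma$. Let $J$ be the set of $f$ pieces that $\sigma$ receives from pool $a$, and choose $i$ uniformly from $J$. Then $J$ is a uniform $f$-subset of the pool, and $i$ is a uniform piece. Given $i$, the distribution of $G$ is as in the statement.

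Let $I_c$ indicate that $c$ is a thin cell on the path of $(\sigma,x)$, and let $\psi_c=\E I_c$. Thus, $\varphi(i,c)=\E[I_c\mid i]$ and $\sum_c\psi_c\le w$. If $\psi_c>0$, then $c$ is rare. As $x$ is one of $m$ keys, $\psi_c\le m\bar\lambda(c)\le m/(H\nu)\le1/H$.

Fix $c$ and put $y(i)=\varphi(i,c)-\psi_c$. This function has mean zero. Let $v=\E\,y(i)^2$. The average of $y$ over $J$, a sample without replacement, has variance at most $v/f$. By the Cauchy--Schwarz inequality,
\[
v=\E[I_c\,y(i)]=\E\Big[I_c\cdot\frac1f\sum_{i'\in J}y(i')\Big]\le\sqrt{\psi_c\,v/f}.
\]
Hence, $v\le\psi_c/f$. Since $f\ge H$, we get $\E_i\,\varphi(i,c)^2=\psi_c^2+v\le2\psi_c/H$. Summing over $c$ finishes the proof. \qed
\end{proof}

The main lemma says that clean queries force many writes.

\begin{lemma}\label{lem:pack}
Let $P=w^4$. In every regular test,
\[
\frac{\E|U|}{\mu}+\frac{\E|C|}{P\nu}\ \ge\ \Pr[q\text{ is clean}]-\frac13-O(1/w).
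\]
\end{lemma}
\begin{proof}
Let $W=\lceil P\nu/\mu\rceil$, so that $P\nu\le W\mu\le2P\nu$. We continue the same history with $W$ independent windows $G_1,\dots,G_W$. A subscript $g$ refers to window $g$.

\smallskip\noindent\textbf{Step 1: replaying queries.}
Let $Z_0$ list the frequent cells with their contents in $M$. Let $Z_g$ list the heavy cells of window $g$ with their contents at its end. These lists have at most $w\nu/H$ and $w\mu/H$ entries, respectively. There are at most $(2^{2w}+1)^r\le2^{3wr}$ lists of at most $r$ entries. So the \emph{advice} $Z=(Z_0,\dots,Z_W)$ ranges over a fixed set of at most $2^b$ values, where
\[
b=3w^2(\nu+W\mu)/H\le9w^2P\nu/H .
\]

Take any value $z$ from this set. To \emph{replay} a query in window $g$, we start from $M_0$, write the list $z_0$ and then the list $z_g$ into it, and run the query for at most $w$ probes. Every probed cell $c$ that is not listed in $z_g$ gives the replay a \emph{local token} $(g,c)$. If, in addition, $c$ lies in $D$ and is not listed in $z_0$, it also gives a \emph{global token} $c$. For a fixed $z$, replays do not depend on $X$.

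For the true advice $z=Z$, we have two facts.
\begin{enumerate}
\item[(A)] The replay of a clean query equals its real execution, because all three kinds of cells have their correct contents. So it answers \texttt{false}. Its local tokens come from light cells, and its global tokens are thin cells.
\item[(B)] If a replay gives an answer different from the real one, it has a local token $(g,c)$ with $c\in U_g$ or a global token $c\in C$. Indeed, it probes a cell $c$ whose initial contents differ in the two executions. This cell is not listed in $Z_g$. If $c\notin U_g$, its real contents are those in $M$. Then it is not listed in $Z_0$, and it belongs to $C$.
\end{enumerate}

\noindent\textbf{Step 2: choosing replays with disjoint tokens.}
A \emph{pair} $(u,g)$ consists of an element $u\in[\nu]$ and a window $g$ that draws its piece. There are $W\mu$ pairs. Let $q(u,g,x)$ be the query for key $x$ in the target that receives $u$ in window $g$.

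Given $z$, scan the pairs in lexicographic order. \emph{Accept} $(u,g)$ if the replay of $q(u,g,X_u)$ answers \texttt{false} and shares no token with the replays accepted earlier. Let $\alpha_u$ be the number of accepted pairs with element $u$.

The correct answer to $q(u,g,X_u)$ is \texttt{true}. This query and the operations before it are independent of the shared random string, so its real execution errs with probability at most $1/3$. Let $z=Z$. Fact (B) applies to every accepted pair whose real execution is correct, and accepted pairs have disjoint tokens. Therefore,
\begin{equation}\label{eq:up}
\E\sum_u\alpha_u\le W\,\E|U|+\E|C|+W\mu/3 .
\end{equation}

\noindent\textbf{Step 3: replacing stored keys by random keys.}
Let $\bar\alpha_u$ be the average, over $x\in[m]$, of the value that $\alpha_u$ would take if $X_u$ were $x$, with $z$ and the other keys unchanged. Let $d_u$ be the number of pairs with element $u$.

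Condition on everything except $X$. For a fixed $z$, the value $\alpha_u\in[0,d_u]$ is a function of $X_1,\dots,X_u$, and $\bar\alpha_u=\E[\alpha_u\mid X_1,\dots,X_{u-1}]$. Put $\Delta_z=\sum_u(\bar\alpha_u-\alpha_u)$. Applying Hoeffding's lemma to each term gives
\[
\E\,e^{\theta\Delta_z}\le\exp\Big(\frac{\theta^2}{8}\sum_ud_u^2\Big)\qquad\text{for all }\theta>0 .
\]
Sum over the at most $2^b$ values of $z$, apply Jensen's inequality, and optimize $\theta$. This gives $\E\max_z\Delta_z\le(b\sum_ud_u^2)^{1/2}$.

Each $d_u$ is binomial with mean $W\mu/\nu\le2P$, so $\E\sum_ud_u^2\le6P^2\nu$. Removing the conditioning, we obtain for the true advice
\begin{equation}\label{eq:mart}
\E\,\Delta_Z\le P\sqrt{6b\nu}\le W\mu\sqrt{54w^2P/H}=W\mu\cdot O(1/w).
\end{equation}

\noindent\textbf{Step 4: random keys rarely collide.}
From now on, $z=Z$. Cleanness and loads refer to the real windows with the real keys $X$. Let $V$ be the set of all tokens of accepted pairs. If $X_u$ were $x$, the decisions on earlier elements would not change. So, by (A), the pair $(u,g)$ would be accepted if $q(u,g,x)$ is clean and none of the following holds:
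\begin{enumerate}
\item[(a)] one of its local tokens is in $V$;
\item[(b)] one of its global tokens is in $V$;
\item[(c)] it shares a global token with the replay of $q(u,g',x)$ for another pair $(u,g')$.
\end{enumerate}
Choose a uniform pair and a uniform key $x$. All targets receive equally many elements. Hence, given $g$, the query $q(u,g,x)$ is uniform. For each of the three events, we bound the probability that it occurs while the query is clean.

For (a), $V$ has at most $w\mu$ local tokens of window $g$, and only light cells matter. The probability is at most $w/H$.

For (b), put $\Lambda(c)=\sum_g\lambda'_g(c)$ for rare cells and $\Lambda(c)=0$ for the others. The probability is at most $\frac1W\E\sum_{c\in V}\Lambda(c)$, where the sum is over global tokens. The windows are independent given the history. Separating the terms with equal and with different windows, we get
\[
\E\sum_c\Lambda(c)^2\le W\frac{w}{H\mu}+W^2\frac{w}{H\nu}\le\frac{3PWw}{H\mu}.
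\]
There are at most $wW\mu$ global tokens in $V$. By the Cauchy--Schwarz inequality, the probability is at most $w\sqrt{3P/H}$.

For (c), fix the history, $x$, two indices $g\ne g'$, and an element $u$ of a piece $i$. Both windows draw $i$ with probability $(\mu/\nu)^2$. Condition on this event and on $G_{g'}$. This fixes the set $Y$ of global tokens of the replay of $q(u,g',x)$, and $|Y|\le w$. By (A), the query $q(u,g,x)$ is clean and has a global token in $Y$ with probability at most
\[
\sum_{c\in Y}\varphi(i,c)\le\Big(w\sum_c\varphi(i,c)^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:piece} and Jensen's inequality, the average of this bound over $u$ is at most $w\sqrt{2/H}$. Now sum over $u$, $g$, and $g'$, and divide by the number of pairs. The probability of (c) is at most
\[
\frac{\nu W^2(\mu/\nu)^2}{W\mu}\cdot w\sqrt{2/H}\le2Pw\sqrt{2/H}.
\]

All three bounds are $O(1/w)$, since $P=w^4$ and $H=w^{12}$. Thus,
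\[
\E\sum_u\bar\alpha_u\ge W\mu\big(\Pr[q\text{ is clean}]-O(1/w)\big).
\]
Combine this with~\eqref{eq:up} and~\eqref{eq:mart}, and divide by $W\mu\ge P\nu$. \qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:lower}
Consider a cell-probe implementation of \texttt{Insert}, \texttt{Union}, and \texttt{Contains} for keys in $[n]$, with cells of $w\ge\log n$ bits and costs $t_u,t_q$. Suppose that on every fixed sequence each query errs with probability at most $1/3$. Then
\[
t_u\,t_q^2=\Omega\left(\frac{\log n}{\log w}\right).
\]
If the implementation is separated, then
\[
t_u\,t_q=\Omega\left(\frac{\log n}{\log w}\right).
\]
The cost bounds are needed only on average over the hard sequence, in which all keys are independent and uniform in $[m]$ and the unions do not depend on the keys.
\end{theorem}
\begin{proof}
Average Lemma~\ref{lem:pack} over a random test. By parts (2) and (3) of Lemma~\ref{lem:avg},
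\[
\xi+\frac8w\ge\frac23-0.16-\frac\xi H-\frac13-o(1).
\]
So $\xi\ge1/6$ for large $n$. Part (1) gives $t_u\ge L/(48h)$. It remains to apply~\eqref{eq:L}, with $h=O(t_q)$ in general and $h=1$ in the separated case. \qed
\end{proof}

\subsection{Consequences}

Theorems~\ref{thm:hash} and~\ref{thm:lower} together give the following.

\begin{corollary}
Consider mergeable sets with keys in $[n]$ in the cell-probe model with $c\log n$-bit cells, where $c$ is a sufficiently large constant.
\begin{enumerate}
\item With $t_q=O(1)$, the optimal update cost is $\Theta(\log n/\log\log n)$.
\item The optimal value of $\max(t_u,t_q)$ is $\Omega((\log n/\log\log n)^{1/3})$ and $O((\log n/\log\log n)^{1/2})$.
\item For separated implementations with $t_q=O(d)$, where $1\le d\le\sqrt{\log n/\log\log n}$, the optimal update cost is $\Theta(\log n/(d\log\log n))$. Their optimal value of $\max(t_u,t_q)$ is $\Theta(\sqrt{\log n/\log\log n})$.
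\end{enumerate}
\end{corollary}

The lower bound also applies to other problems that are usually solved by moving the smaller side into the larger one.

\begin{corollary}
With $\Theta(\log n)$-bit cells, each of the following online problems needs $\Omega((\log n/\log\log n)^{1/3})$ expected amortized probes per operation:
\begin{enumerate}
\item insertion, union, and predecessor search on pairwise disjoint sets of $O(\log n)$-bit keys;
\item adjacency queries in a graph under edge insertions and identifications of vertices;
\item congruence closure~\cite{DST}, in which equations $a=b$ and $\phi(a,b)=c$ on constants are asserted, and a query asks whether such an equation follows.
\end{enumerate}
\end{corollary}
\begin{proof}
Each problem simulates a mergeable-set operation by one of its own. In (1), append the position of the insertion to each key, and search for the largest possible extension of $x$. In (2), use one vertex per set and one per key, with edges for membership. In (3), an insertion asserts $\phi(S,x)=\top$ for a fixed constant $\top$, a union asserts $S=T$, and a lookup asks whether $\phi(S,x)=\top$ follows. \qed
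\end{proof}

For sorted sets on the word RAM, there is also a conditional barrier near Theorem~\ref{thm:sorted}. Take $n$ points and $n$ rectangles with dyadic sides and $O(\log n)$-bit coordinates. The horizontal sides are nested or disjoint, so radix sorting arranges them into a forest in linear time. Going up the forest, we unite the sets of vertical coordinates of the points and test each rectangle for emptiness with one \texttt{Predecessor}. This takes $O(n)$ operations.

The String Nesting problem of Kempa and Kociumaka is a special case of this task. They prove that it has the same asymptotic complexity as binary Dictionary Matching~\cite[Theorem~1.2]{KK}, and report $O(n\sqrt{\log n})$ as the best known time for inputs of $n$ words. Sorted mergeable sets with costs $o(\sqrt{\log n})$ would improve on that bound.

\section{Conclusion}
\label{sec:concl}

We showed that sets of $O(\log n)$-bit integers can be united in much less than logarithmic amortized time. We also showed that the doubly-logarithmic time of interpolation search cannot be extended to all operations, even on uniform keys. The cell-probe bounds are tight for constant-time lookups, and for separated implementations up to the point where updates and queries cost the same. We did not determine whether memory shared between sets can lower the exponent from $1/2$ towards $1/3$. Our data structures are sequential, and achieving their work bounds with polylogarithmic span is another open question.

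\begin{thebibliography}{99}
\bibitem{AKM} Aksenov, V., Kokorin, I., Martsenyuk, A.: Parallel-batched interpolation search tree. arXiv:2306.13785 (2023)
\bibitem{Arge} Arge, L.: The buffer tree: a technique for designing batched external data structures. Algorithmica 37(1) (2003)
\bibitem{BS} Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms 1(4) (1980)
\bibitem{BPP} Bille, P., Pagh, A., Pagh, R.: Fast evaluation of union-intersection expressions. In: ISAAC (2007)
\bibitem{BFS} Blelloch, G.E., Ferizovic, D., Sun, Y.: Just join for parallel ordered sets. In: SPAA (2016)
\bibitem{BT} Brown, M.R., Tarjan, R.E.: A fast merging algorithm. J. ACM 26(2) (1979)
\bibitem{CP} Chan, T.M., P\u{a}tra\c{s}cu, M.: Counting inversions, offline orthogonal range counting, and related problems. In: SODA (2010)
\bibitem{Conner} Conner, W.M.: Offset-value coding. IBM Technical Disclosure Bulletin 20(7) (1977)
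\bibitem{CFS} Conway, A., Farach-Colton, M., Shilane, P.: Optimal hashing in external memory. In: ICALP (2018)
\bibitem{DST} Downey, P.J., Sethi, R., Tarjan, R.E.: Variations on the common subexpression problem. J. ACM 27(4) (1980)
\bibitem{FS} Fredman, M.L., Saks, M.E.: The cell probe complexity of dynamic data structures. In: STOC (1989)
\bibitem{IO} Iacono, J., \"Ozkan, \"O.: Mergeable dictionaries. In: ICALP (2010)
\bibitem{IP} Iacono, J., P\u{a}tra\c{s}cu, M.: Using hashing to solve the dictionary problem (in external memory). In: SODA (2012)
\bibitem{KST} Kaplan, H., Shafrir, N., Tarjan, R.E.: Meldable heaps and Boolean union-find. In: STOC (2002)
\bibitem{KK} Kempa, D., Kociumaka, T.: On the hardness hierarchy for the $O(n\sqrt{\log n})$ complexity in the word RAM. In: STOC (2025). Full version: arXiv:2503.21049
\bibitem{MT} Mehlhorn, K., Tsakalidis, A.: Dynamic interpolation search. J. ACM 40(3) (1993)
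\bibitem{MTTZ} Mendelson, R., Tarjan, R.E., Thorup, M., Zwick, U.: Melding priority queues. ACM Trans. Algorithms 2(4) (2006)
\bibitem{PT} P\u{a}tra\c{s}cu, M., Thorup, M.: Time-space trade-offs for predecessor search. In: STOC (2006)
\bibitem{Tarjan} Tarjan, R.E.: A class of algorithms which require nonlinear time to maintain disjoint sets. J. Comput. Syst. Sci. 18(2) (1979)
\bibitem{VZ} Verbin, E., Zhang, Q.: The limits of buffering: a tight lower bound for dynamic membership in the external memory model. In: STOC (2010)
\bibitem{Willard} Willard, D.E.: Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. Inf. Process. Lett. 17(2) (1983)
\bibitem{YZ} Yi, K., Zhang, Q.: On the cell probe complexity of dynamic membership. In: SODA (2010)
\end{thebibliography}

\end{document}
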